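# Learnability of Distributional Classification and the Sharp Trade-off Between Bags and Bag Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In learning with distributional inputs under two-stage sampling, each of $N$ training distributions is observed only through a bag of $M$ samples. Existing guarantees give sufficient conditions for particular methods and embeddings. We give a necessary and sufficient condition for arbitrary hypothesis classes on arbitrary sampling spaces. A class is learnable if and only if it is learnable from exact inputs and the differences of its members are uniformly approximable by polynomials in the distribution. We then determine how far the number of bags can substitute for their size. If a class can be properly learned from $N$ bags of size $M$, then it can be learned to comparable accuracy from the number of bags required by one-stage theory, with bag size $O(\min\{NM,\,M^2\ln N,\,M^3\})$. All three terms are sharp up to constants, already for kernel classes. As a consequence, the standard estimation assumption on Hilbertian embeddings is necessary for learning with Gaussian kernels, and the plug-in support vector machine succeeds whenever any method does.

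## 1 Introduction

Many objects that one would like to classify are best modelled as probability distributions. A patient in medical screening is described by the law of a repeated measurement (Massiani et al. 2025), and a cause-effect pair by a joint law (Lopez-Paz et al. 2015). Training data then arise by *two-stage sampling*. First $N$ labelled distributions are drawn, and then each of them is replaced by a *bag* of $M$ samples. The usual learning method substitutes empirical distributions for the true ones and runs a standard algorithm, such as a support vector machine (SVM).

Szabó et al. (2016) formulated the two basic questions about this setup: under which conditions is learning possible, and what is the trade-off between the two sample sizes? They studied both for kernel ridge regression, and later work has treated further methods and embeddings one at a time. In ordinary supervised learning, by contrast, a single theorem describes all learnable classes and shows that empirical risk minimization (ERM) learns each of them. In this work we prove the corresponding theorem for two-stage sampling, and we determine the worst-case trade-off over all classes.

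**Related Work.** The setup goes back to Póczos et al. (2013). Rates for kernel regression are given by Szabó et al. (2016), Fang, Guo, and Zhou (2020), and Bachoc et al. (2023). Our starting point is the oracle inequality for SVMs of Fiedler (2026), which builds on Fiedler et al. (2024). It assumes an embedding that can be estimated uniformly well and a uniformly continuous feature map. These works do not address whether their assumptions are necessary. For exact inputs, learnability is characterized by Alon et al. (1997).

For Bernoulli inputs, it is known that pooling $N$ bags raises the effective bag size from $M$ to about $M\min\{M,\ln N\}$ (Tian, Kong, and Valiant 2017; Vinayak et al. 2019; Zhang and Amini 2026). We show that on general sampling spaces the largest possible gain is greater by a further factor of $M$.

Several of our tools come from elsewhere.

- The law of a sample from an $r$-point empirical distribution is a polynomial in $1/r$. This fact, and interpolation at quadratically spaced nodes, underlie the cubic small-range lemma of Zhandry (2012) in quantum query complexity; see also Chailloux (2019). We add a coefficient estimate that accounts for the number of bags. The classical collision bound (Diaconis and Freedman 1980) would only give bag size $NM^2$.
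- Our weights are those of a generalized jackknife (Schucany, Gray, and Owen 1971; Jiao and Han 2020).
- Our lower bounds use Le Cam's two-point method, a polynomial modelled on the collision algorithm of Brassard, Høyer, and Tapp (1998), and a second-moment computation for Gaussian tensors in the style of Montanari, Reichman, and Zeitouni (2015).

**Contributions.** We first prove an oracle inequality that compares one explicit method with the best possible method, without regularity assumptions on the class (Theorem 1). From it we derive the characterization of learnability, both for growing and for fixed bag size (Theorem 2), and extend the former to other losses, including least squares (Proposition 3). We then determine the trade-off between bags and bag size (Theorems 4 and 5). Finally, we identify the learnable kernels and embeddings (Theorem 6 and Corollary 7). To our knowledge, no characterization or general trade-off of this kind was known. Complete proofs are in the supplementary material.

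## 2 Preliminaries

**General background.** Let $\mathcal S$ be a measurable space and $\mathcal M_1=\mathcal M_1(\mathcal S)$ its set of probability measures, with the $\sigma$-algebra generated by the maps $Q\mapsto Q(A)$. We write $\hat Q_r$ for the empirical distribution of $r$ independent draws from $Q$, and $[d]=\{1,\dots,d\}$. A *polynomial of degree at most $M$* is a function
$$p_g(Q)=\int g\,dQ^{\otimes M},\qquad g:\mathcal S^M\to\mathbb R\text{ bounded and measurable}.$$
For finite $\mathcal S$ these are the usual polynomials in the probabilities $Q(\{s\})$.

**Statistical learning theory.** A *meta-distribution* is a probability measure $P$ on $\mathcal M_1\times\{-1,1\}$. The hinge risk is $\mathcal R_P(f)=\mathbb E_P\max\{0,1-yf(Q)\}$. Clipping to $[-1,1]$ does not increase it, and for $|f|\le1$ we have
$$\mathcal R_P(f)=1-\mathbb E_P[yf(Q)].$$
This is twice the error probability of the classifier that predicts $1$ with probability $(1+f)/2$.

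A *class* $\mathcal F$ is a nonempty set of measurable functions $\mathcal M_1\to[-1,1]$. The *excess risk* of $h$ is $\mathcal R_P(h)-\inf_{f\in\mathcal F}\mathcal R_P(f)$. With independent uniform signs $\sigma_i$, we define
$$\mathcal F^\circ=\Big\{\frac{f-f'}2: f,f'\in\mathcal F\Big\},\qquad \mathfrak R_n=\sup_{Q_1,\dots,Q_n}\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_if(Q_i).$$
By symmetrization, ERM on $n$ exactly observed inputs has expected excess risk at most $2\mathfrak R_n$. The condition $\mathfrak R_n\to0$ is the classical criterion for one-stage learnability. It is equivalent to finite fat-shattering dimension at every scale (Alon et al. 1997).

For measurability, we assume that $\mathcal F$ has a countable subclass that is sequentially dense for pointwise convergence. We argue as if empirical minimizers exist. Measurable approximate minimizers in this subclass give the same bounds up to an arbitrarily small term.

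**Kernels and SVMs.** Kernels $k$ on $\mathcal M_1$ are assumed measurable, with $k(Q,Q)\le1$ and separable reproducing kernel Hilbert space $H_k$. We write $\Phi(Q)=k(\cdot,Q)$. The associated *kernel class* is the unit ball of $H_k$. It satisfies $\mathcal F^\circ=\mathcal F$ and $\mathfrak R_n\le n^{-1/2}$. The SVM minimizes the empirical hinge risk plus $\lambda\|f\|_k^2$ over $H_k$.

## 3 Setup

**Two-stage sampling.** Pairs $(Q_1,y_1),\dots,(Q_N,y_N)$ are drawn independently from $P$. A *method* receives the labels and $M$ independent draws from each $Q_i$. It returns a hypothesis $h:\mathcal M_1\to[-1,1]$ in a measurable, possibly randomized way. It is *proper* if $h\in\mathcal F$ always. The minimax excess risk is
$$\mathcal E(N,M)=\inf_{\text{methods}}\ \sup_P\Big(\mathbb E\,\mathcal R_P(h)-\inf_{f\in\mathcal F}\mathcal R_P(f)\Big),$$
and $\mathcal E^{\rm p}(N,M)\ge\mathcal E(N,M)$ is the same quantity for proper methods. Both are nonnegative and nonincreasing in $N$ and $M$. We call $\mathcal F$ *learnable* if $\inf_{N,M}\mathcal E(N,M)=0$.

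Below, $(N,M)$ are the resources of an arbitrary competitor, while our own method has $n$ bags of size $m$.

**Subsampling schemes.** A *scheme* $J$ is a list of integers $r_0>\dots>r_D\ge1$. Its weights are $a_i=\prod_{l\ne i}r_i/(r_i-r_l)$. By Lagrange interpolation,
$$\sum_{i=0}^Da_i\,q(1/r_i)=q(0)\quad\text{for every real polynomial }q\text{ of degree at most }D.\tag{1}$$
The method *$J$-ERM* processes each labelled bag independently, as follows.

1. Draw $i$ with probability $|a_i|/\|a\|_1$.
2. Replace the bag by the empirical distribution of its first $r_i$ points.
3. Flip the label if $a_i<0$.

It then runs ERM over $\mathcal F$ on the resulting data. The scheme with $D=0$ and $r_0=m$ is denoted by $B_m$. It gives ordinary *plug-in ERM*.

## 4 Learnability and Bag Sizes

### 4.1 Oracle Inequality

Our central tool bounds the risk of these explicit methods by that of the best possible method, proper or not.

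**Theorem 1.** *Let $N\ge2$, $M\ge1$, $D=\min\{M,\lceil2\ln N\rceil\}$, and $m\ge256M^2D$. There is a scheme $J$ with $r_0=m$, depending only on $N,M,m$, with the following property. For every $\mathcal S$, $\mathcal F$, $P$ and $n$, the expected excess risk of $J$-ERM on $n$ bags of size $m$ is at most*
$$5\,\mathcal E(N,M)+3\mathfrak R_n+\frac2N .$$
*The expected excess risk of plug-in ERM is at most*
$$5\,\mathcal E(N,M)+2\mathfrak R_n+\frac2N+\frac{256M^2D}{m}.$$

The proof uses the same scheme twice. It first builds two meta-distributions with opposite labels that $N$ bags of size $M$ can hardly distinguish. Any successful method therefore certifies that the scheme has small bias on $\mathcal F^\circ$. Small bias in turn makes $J$-ERM succeed.

ERM can be replaced by any proper one-stage method with worst-case excess risk $\epsilon_n$, in which case $3\mathfrak R_n$ becomes $\frac32\epsilon_n$. Subsampling and flipping is thus a black-box reduction from two-stage to one-stage learning.

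### 4.2 Characterization of Learnability

Let $e_M=\sup_{u\in\mathcal F^\circ}\inf_p\|u-p\|_\infty$, where $p$ ranges over polynomials of degree at most $M$.

**Theorem 2.** *For every class $\mathcal F$, the following are equivalent.*

*(a) $\mathcal F$ is learnable.*

*(b) $\mathfrak R_n\to0$ and $e_M\to0$.*

*(c) The worst-case expected excess risk of plug-in ERM tends to $0$ as $n,m\to\infty$, with no relation required between $n$ and $m$.*

*Moreover, for fixed $M$, we have $\lim_{N\to\infty}\mathcal E(N,M)=0$ if and only if $\mathfrak R_n\to0$ and every $u\in\mathcal F^\circ$ is a polynomial of degree at most $M$.*

Polynomials are continuous along line segments. Hence a class of $\{-1,1\}$-valued classifiers is learnable only if all differences of its members are constant. Distribution-free guarantees therefore require real-valued hypotheses, such as those of margin methods.

For norm balls, learnability does not depend on the choice among the standard losses.

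**Proposition 3.** *Assume $tf\in\mathcal F$ for all $f\in\mathcal F$ and $|t|\le1$. Let $\{-1,1\}\subseteq\mathcal Y\subseteq\mathbb R$, and let the loss $\ell:\mathcal Y\times[-1,1]\to\mathbb R$ be bounded, measurable and uniformly Lipschitz in its second argument. Assume $\ell(\pm1,x)=\varphi(\pm x)$, where $\varphi$ is convex and differentiable at $0$ with $\varphi'(0)<0$. Then $\mathcal F$ is learnable with respect to $\ell$ if and only if (b) holds, and in that case plug-in ERM learns it.*

This covers the logistic loss and least-squares distribution regression with $\mathcal Y=[-1,1]$.

### 4.3 The Trade-off Between Bags and Bag Size

Suppose that a class can be learned from many small bags. The next result determines how large the bags must be if we use only as many as one-stage learning needs.

**Theorem 4.** *There are absolute constants $c,C>0$ such that the following hold.*

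*(a) For every class and all $N\ge2$, $M\ge1$, $n\ge1$,*
$$m\ge C\min\{NM,\ M^2\ln N,\ M^3\}\quad\Longrightarrow\quad\mathcal E^{\rm p}(n,m)\le5\,\mathcal E^{\rm p}(N,M)+3\mathfrak R_n+\frac2N .$$

*(b) For all $\epsilon\in(0,1)$, $M\ge4$ and $N\ge C/\epsilon^2$, there are a finite $\mathcal S$ and a continuous kernel whose kernel class satisfies $\mathcal E^{\rm p}(N,M)\le\epsilon$ and*
$$nm\le c\,M^2\min\{M,\ \ln(1+\epsilon^2N/M)\}\quad\Longrightarrow\quad\mathcal E^{\rm p}(n,m)\ge\frac1{80}.$$

To compare the two parts, fix a small $\epsilon$ and take $n=\lceil\epsilon^{-2}\rceil$. The two bag sizes then agree up to constant factors when $N\le M$, and when $N\ge M^{1+\delta}$ for any fixed $\delta>0$. In the remaining window they differ by a factor $O(\ln M)$.

Thus extra bags can substitute linearly for bag size until $N$ reaches $M$. After that their effect is logarithmic, and it stops once $N$ is exponential in $M$.

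For large $N$, the exponents cannot be improved even by improper methods with polynomially many bags.

**Theorem 5.** *For all $\delta\in(0,1)$ and $\nu\ge1$ there are $c,C>0$ with the following property. For all $M\ge C$ and $N\ge M^C$, some class $\{f,-f\}$ satisfies $\mathcal E^{\rm p}(N,M)\le2N^{-1/4}$, while $\mathcal E(n,m)\ge c$ for all*
$$n\le M^\nu,\qquad m\le\big(M^2\min\{M,\ln N\}\big)^{1-\delta}.$$

## 5 Classification With Kernels and Hilbertian Embeddings

For kernel classes, learnability is decided by the single quantity
$$\omega_m=\sup_{Q\in\mathcal M_1}\mathbb E\|\Phi(\hat Q_m)-\Phi(Q)\|_k .$$

**Theorem 6.** *A kernel class is learnable if and only if $\omega_m\to0$. For $N,M,D,m$ as in Theorem 1,*
$$\omega_m\le5\,\mathcal E(N,M)+\frac2N+32\sqrt{M^2D/m}.\tag{2}$$
*For all $P$, $n$, $m$ and $\lambda>0$, the SVM $f_\lambda$ trained on the empirical distributions of $n$ bags of size $m$ satisfies*
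$$\mathbb E\,\mathcal R_P(f_\lambda)\le\inf_{f\in H_k}\big(\mathcal R_P(f)+\lambda\|f\|_k^2\big)+\frac2{\lambda n}+\frac{2\omega_m}{\sqrt\lambda}.\tag{3}$$

Inequality (3) is a standard stability bound, and the new content is (2). Together they show that a distribution-free guarantee for any method implies one for the plug-in SVM. If the first needs only polynomial resources, so does the second.

Since $\|\mathbb E\Phi(\hat Q_m)-\Phi(Q)\|_k\le\omega_m$, the feature map of every learnable kernel class is also a uniform limit of kernel mean embeddings of the product measures $Q^{\otimes m}$.

**Corollary 7.** *Let $\Pi$ be a measurable map from $\mathcal M_1$ to a separable Hilbert space, and let $k(Q,Q')=\exp(-\|\Pi(Q)-\Pi(Q')\|^2/\gamma^2)$. The kernel class is learnable if and only if*
$$\sup_Q\mathbb P\big[\|\Pi(\hat Q_m)-\Pi(Q)\|>\eta\big]\to0\quad\text{for every }\eta>0.$$

*Proof.* The distance $\|\Phi(Q)-\Phi(Q')\|_k=\sqrt{2-2k(Q,Q')}$ is a bounded, continuous, increasing function of $\|\Pi(Q)-\Pi(Q')\|$ that vanishes only at $0$. Apply Theorem 6. ∎

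So the estimation assumption of Fiedler (2026, Assumption 5), with an error bound tending to zero, is necessary. When it can be met, the plug-in estimator meets it.

The criterion also excludes natural kernels. Consider $k(Q,Q')=\sum_s\sqrt{Q(\{s\})Q'(\{s\})}$ on $\mathcal S=\mathbb N$. If $Q$ is uniform on $d$ points, then $k(Q,\hat Q_m)\le\sqrt{m/d}$, so $\omega_m=\sqrt2$ for all $m$. This class is learnable at rate $n^{-1/2}$ from exact inputs, but no method learns it from bags.

## 6 Conclusion

Two-stage sampling adds exactly one requirement to classical learnability, namely uniform approximability by polynomials. One class-independent reduction to one-stage learning competes with every method, and the value of additional bags is governed by $\min\{NM,M^2\ln N,M^3\}$.

Three questions remain open: the logarithmic gap in Theorem 4 for $N$ slightly above $M$, the exact trade-off for improper methods when $N$ is a fixed power of $M$, and a characterization under realizability assumptions.

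# Supplementary Material

## A Subsampling Schemes

A scheme acts on functions by $Jf(Q)=\sum_ia_i\,\mathbb Ef(\hat Q_{r_i})$. Note that $Jf=p_g$ for some $g$ on $\mathcal S^{r_0}$ with $\|g\|_\infty\le\|a\|_1\|f\|_\infty$. Define
$$b(J)=\sup_{u\in\mathcal F^\circ}\|u-Ju\|_\infty,\qquad\Delta_M(J)=\sup_{g:\mathcal S^M\to[-1,1]}\|p_g-Jp_g\|_\infty .$$

**Lemma 8.** *For every $Q$ and measurable $g:\mathcal S^M\to[-1,1]$ there is a polynomial $q(x)=\sum_{l<M}c_lx^l$ with $|c_l|\le M^{2l}/l!$, such that $q(0)=p_g(Q)$ and $q(1/r)=\mathbb E\,p_g(\hat Q_r)$ for all integers $r\ge1$.*

*Proof.* We have $\mathbb E\,p_g(\hat Q_r)=\mathbb E\,g(S_{I_1},\dots,S_{I_M})$, where $S_1,\dots,S_r\sim Q$ and the indices $I_l$ are uniform on $[r]$, all independent. The equalities among the indices define a partition of $[M]$. A partition $\pi$ with $|\pi|$ blocks has probability $w_\pi(1/r)$, where
$$w_\pi(x)=x^{M-|\pi|}\prod_{b=1}^{|\pi|-1}(1-bx).$$
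Given $\pi$, the mean of $g$ is a number $g_\pi\in[-1,1]$ that does not depend on $r$. Put $q=\sum_\pi g_\pi w_\pi$. Only the partition into singletons contributes at $0$, so $q(0)=p_g(Q)$.

The absolute coefficients of $q$ are bounded by the coefficients of $\sum_\pi x^{M-|\pi|}\prod_{b<|\pi|}(1+bx)$. Build $\pi$ one element at a time. If the first $i$ elements form $b\le i$ blocks, the next element either joins one of them, with factor $x$ each, or opens a new block, with factor $1+bx$. These factors sum to $1+2bx$. Hence the sum is bounded coefficientwise by $\prod_{i<M}(1+2ix)$, and so by $e^{M^2x}$. ∎

By (1), it follows that $\Delta_M(J)=0$ whenever $D\ge M-1$.

**Lemma 9.** *Let $1\le D\le M$ and $m\ge256M^2D$. There is a scheme with $r_0=m$ and $\|a\|_1\le3/2$ such that*
$$\|Jf-B_mf\|_\infty\le\frac{128M^2D}m\|f\|_\infty\quad\text{and}\quad\Delta_M(J)\le e^{-D}.$$
*If $D=M$, then $\Delta_M(J)=0$.*

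*Proof.* Put $R=16M^2D$, $r_1=R$, and $r_{i+1}=\lfloor r_ii^2/(i+1)^2\rfloor$ for $1\le i<D$. The sequence $i^2r_i$ is nonincreasing and drops by at most $D^2$ in each step. Therefore
$$R\ge i^2r_i\ge R-D^3\ge R/2\qquad(1\le i\le D).$$
In particular, $m>r_1>\dots>r_D\ge1$.

Monotonicity of $i^2r_i$ gives $|1-r_l/r_i|\ge|1-i^2/l^2|$ for $1\le i,l\le D$. So for $i\ge1$,
$$|a_i|\le\frac{r_i}{m-r_i}\prod_{\substack{1\le l\le D\\ l\ne i}}\frac{l^2}{|l^2-i^2|}=\frac{r_i}{m-r_i}\cdot\frac{2\,(D!)^2}{(D-i)!\,(D+i)!}\le\frac{32}{15}\cdot\frac R{i^2m},$$
where we used $m\ge16R$. Hence $\theta=\sum_{i\ge1}|a_i|\le4R/m\le1/4$. Since $\sum_ia_i=1$, we have $|a_0-1|\le\theta$. This gives $\|a\|_1\le1+2\theta$ and $\|Jf-B_mf\|_\infty\le2\theta\|f\|_\infty$, as claimed.

Finally, $M^2/r_i\le D/8$ for all $i$. By (1), Lemma 8 and $l!\ge(l/e)^l$,
$$\Delta_M(J)\le\frac32\sum_{l>D}\frac{(D/8)^l}{l!}\le\frac32\sum_{l>D}e^{-l}\le e^{-D}.\qquad∎$$

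## B Oracle Inequality and Learnability

### B.1 Auxiliary results

For a meta-distribution $P$, let $\zeta_M(P)=\sup_{g:\mathcal S^M\to[-1,1]}\mathbb E_P[y\,p_g(Q)]$.

**Lemma 10.** *For all $P$, $u\in\mathcal F^\circ$ and $n\ge1$,*
$$\mathcal E(N,M)\ge\mathbb E_P[yu(Q)]-N\zeta_M(P)\quad\text{and}\quad\mathcal E(N,M)\ge\mathfrak R_n-N/n .$$

*Proof.* Let $P^-$ be $P$ with all labels flipped, and put $c(h)=\mathbb E_P[yh(Q)]$. Then $\mathcal R_P(h)=1-c(h)$ and $\mathcal R_{P^-}(h)=1+c(h)$.

Let $\psi$ be a $[-1,1]$-valued function of one labelled bag, and put $g=(\psi(\cdot,1)-\psi(\cdot,-1))/2$. The means of $\psi$ under $P$ and $P^-$ differ by $2|c(p_g)|\le2\zeta_M(P)$. Exchanging the bags one at a time, we see that the means of a $[-1,1]$-valued function of $N$ labelled bags differ by at most $2N\zeta_M(P)$.

Apply this to $c(h)$, where $h$ is the output of a method, and write $u=(f-f')/2$. The expected excess risks under $P$ and $P^-$ sum to at least
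$$c(f)-\mathbb E_P\,c(h)+\mathbb E_{P^-}c(h)-c(f')\ge2c(u)-2N\zeta_M(P).$$
This proves the first inequality.

For the second, fix $Q_1,\dots,Q_n$ and let $P_\sigma$ be uniform on the pairs $(Q_i,\sigma_i)$, with uniformly random signs. At most $N$ indices occur in the training data. Given these indices, the other signs are independent of $h$. So $\mathbb E\frac1n\sum_i\sigma_ih(Q_i)\le N/n$. The excess risk averaged over $\sigma$ is therefore at least $\mathbb E\sup_f\frac1n\sum_i\sigma_if(Q_i)-N/n$. ∎

**Lemma 11.** *Every scheme satisfies $b(J)\le(1+\|a\|_1)\,\mathcal E(N,M)+N\Delta_M(J)$.*

*Proof.* Fix $Q$. Let $P$ output $(Q,1)$ with probability $1/(1+\|a\|_1)$, and a fresh copy of $(\hat Q_{r_i},-\operatorname{sgn}a_i)$ with probability $|a_i|/(1+\|a\|_1)$. For every bounded measurable $h$,
$$c(h)=\frac{h(Q)-Jh(Q)}{1+\|a\|_1}.$$
In particular, $\zeta_M(P)\le\Delta_M(J)/(1+\|a\|_1)$. Apply Lemma 10 to $u$ and $-u$. ∎

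**Lemma 12.** *The expected excess risk of $J$-ERM is at most $2\|a\|_1\mathfrak R_n+2b(J)$.*

*Proof.* The processed data are independent draws from a meta-distribution $\tilde P$ with $\mathbb E_{\tilde P}[yf(Q)]=\mathbb E_P[y\,Jf(Q)]/\|a\|_1$. For $f,\hat f\in\mathcal F$ and $u=(f-\hat f)/2$,
$$\mathcal R_P(\hat f)-\mathcal R_P(f)=2\,\mathbb E_P[yu(Q)]\le2b(J)+\|a\|_1\big(\mathcal R_{\tilde P}(\hat f)-\mathcal R_{\tilde P}(f)\big).$$
Now insert the one-stage guarantee for $\tilde P$. ∎

### B.2 Proof of Theorem 1 (Oracle inequality)

Take the scheme from Lemma 9. By the choice of $D$, we have $\Delta_M(J)\le N^{-2}$. Lemmas 11 and 9 give
$$b(J)\le\frac52\mathcal E(N,M)+\frac1N,\qquad b(B_m)\le\frac52\mathcal E(N,M)+\frac1N+\frac{128M^2D}m.\tag{4}$$
Apply Lemma 12 to $J$ and to $B_m$. ∎

### B.3 Proof of Theorem 2 (Characterization)

Assume (a). Lemma 10 gives $\mathfrak R_n\to0$, and (4) gives $b(B_m)\to0$. Since $B_mu$ is a polynomial of degree at most $m$, we have $e_m\le b(B_m)$. This proves (b).

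Assume (b). The scheme of Lemma 9 with $D=M$ fixes all polynomials of degree at most $M$, so $b(J)\le\frac52e_M$. Thus $b(B_m)\le\frac52e_M+128M^3/m$ for $m\ge256M^3$. Hence $b(B_m)\to0$, and Lemma 12 gives (c). Clearly (c) implies (a).

For fixed $M$, use the scheme $M>M-1>\dots>1$, which has $\Delta_M(J)=0$. If $\mathcal E(N,M)\to0$, then $\mathfrak R_n\to0$ by Lemma 10 and $b(J)=0$ by Lemma 11. So each $u\in\mathcal F^\circ$ equals $Ju$, a polynomial of degree at most $M$. Conversely, if all $u\in\mathcal F^\circ$ are such polynomials, then $b(J)=0$, and Lemma 12 gives $\mathcal E(N,M)\le2\|a\|_1\mathfrak R_N$. ∎

## C The Trade-off Between Bags and Bag Size

### C.1 Proof of Theorem 4(a) (Upper bound)

Since $\lceil2\ln N\rceil\le4\ln N$, Theorem 1 covers all $m\ge1024M^2\min\{M,\ln N\}$. It remains to treat $m\ge NM$.

Cut $N$ disjoint blocks of size $M$ from each bag. For $l=1,\dots,N$, pick one of the $n$ bags uniformly and independently, and take its $l$-th block and its label. Conditionally on the first-stage sample, this is a two-stage sample from the empirical meta-distribution $\bar P=\frac1n\sum_i\delta_{(Q_i,y_i)}$.

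For any $\eta>0$, some proper method turns this sample into $\hat f\in\mathcal F$ whose expected excess risk under $\bar P$ is at most $\mathcal E^{\rm p}(N,M)+\eta$. By symmetrization, passing from $\bar P$ to $P$ costs at most $2\mathfrak R_n$. ∎

### C.2 A bounded feature map of low degree

Fix integers $s,L\ge1$ and put
$$t=sL,\qquad\tau=\frac1{tL},\qquad d=2t^2L.$$

**Lemma 13.** *There is a polynomial $\phi$ with*
$$\max\{0,1-x/\tau\}\le\phi(x)\le\min\{1,\tau/x\}\qquad(0\le x\le1).$$
*For each $A\subseteq[d]$, there is an unbiased estimator $\hat\phi(A)$ of $\phi(q(A))$ from $t$ draws of an unknown distribution $q$ on $[d]$. It satisfies $|\hat\phi(A)|\le6^L$, and it vanishes if one of the first $s$ draws lies in $A$.*

*Proof.* Let $T_L$ be the Chebyshev polynomial and $F(v)=(1-T_L(1-2v))/(2L^2v)$, a polynomial of degree $L-1$. For $v=\sin^2\vartheta$,
$$F(v)=\frac{\sin^2L\vartheta}{L^2\sin^2\vartheta}=1-\frac2{L^2}\sum_{a,b=1}^L\sin^2((a-b)\vartheta).$$
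Using $|\sin l\vartheta|\le|l\sin\vartheta|$, we get $0\le F(v)\le\min\{1,1/(L^2v)\}$ and $F(v)\ge1-(L^2-1)v/3$.

Put $\phi(x)=(1-v)F(v)$ with $v=1-(1-x)^s$. The upper bound follows from $v/(1-v)\ge sx$. The lower bound follows from $\phi(x)\ge F(v)-v\ge1-L^2v$ and $v\le sx$.

All roots of $T_L(1-2v)$ are positive, so its absolute coefficients sum to $T_L(3)\le6^L$. The absolute coefficients of $F$ therefore also sum to at most $6^L$. Split the draws into $L$ blocks of size $s$. For $x=q(A)$, the indicators that the blocks meet $A$ are independent with mean $v$. Estimate $1-v$ from the first block, and each monomial $v^l$ of $F$ by a product of $l$ of the other indicators. ∎

Let $\mathcal S_0=[d]\times\{-1,1\}$. For $z\in\{-1,1\}^d$, let $Q_z$ be uniform on $\{(i,z_i):i\in[d]\}$. A draw from $Q_z$ reveals one coordinate of $z$. The next lemma provides a bounded feature map of degree only $4t$ that encodes all $d$ coordinates.

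**Lemma 14.** *There is a map $V:\mathcal M_1(\mathcal S_0)\to\mathbb R^d$ with the following properties.*

*(i) $\|V(Q)\|\le1$ for all $Q$.*

*(ii) $V(Q_z)=c_0z/\sqrt d$ for all $z$, where $c_0\ge1/20$ does not depend on $z$.*

*(iii) $V(Q)$ has an unbiased estimator $\hat V$ from $4t$ draws, with $\mathbb E\|\hat V\|^2\le te^{8L}$ for all $Q$.*

*Proof.* Let $q$ be the marginal of $Q$ on $[d]$, and put $\delta_i=Q(\{(i,1)\})-Q(\{(i,-1)\})$. Let $T$ be the set of values of $t$ independent draws from $q$. Define
$$\chi(q)=\mathbb E\,\phi(q(T))\in[0,1],\qquad V_i(Q)=\sqrt{d/24}\;\chi(q)\,\phi(q_i)\,\delta_i .$$

(i) Put $w_i=\min\{q_i,\tau\}$ and $Z=\sum_{i\in T}w_i\le q(T)$. Since $tw_i\le1$, we have $\mathbb P[i\in T]\ge1-e^{-tw_i}\ge tw_i/2$. Hence $\mathbb EZ\ge t\|w\|^2/2$.

The events $\{i\in T\}$ are pairwise negatively correlated, because $(1-q_i-q_l)^t\le(1-q_i)^t(1-q_l)^t$. So $\operatorname{Var}Z\le\tau\,\mathbb EZ$. Chebyshev's inequality and Lemma 13 give
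$$\chi(q)\le\mathbb P[Z<\mathbb EZ/2]+\frac{2\tau}{\mathbb EZ}\le\frac{6\tau}{\mathbb EZ}\le\frac{24}{d\|w\|^2}.$$
Also $|\phi(q_i)\delta_i|\le q_i\phi(q_i)\le w_i$. Therefore $\|V(Q)\|^2\le\frac d{24}\chi(q)\|w\|^2\le1$.

(ii) Here $q$ is uniform, $\delta_i=z_i/d$, and $q_i\le q(T)\le t/d=\tau/2$. So $\chi(q)$ and $\phi(1/d)$ are at least $1/2$, and $c_0=\chi(q)\phi(1/d)/\sqrt{24}\ge1/20$.

(iii) Estimate the three factors from disjoint sets of draws. Use $2t$ draws for $T$ and $\hat\phi(T)$, then $t$ draws for all $\hat\phi(\{i\})$, and $t$ draws for the empirical versions of all $\delta_i$. Since $q_i(1-q_i)^s\le1/s$,
$$\mathbb E\|\hat V\|^2\le\frac d{24}\,6^{4L}\sum_i(1-q_i)^s\Big(q_i^2+\frac{q_i}t\Big)\le\frac d{24}\,6^{4L}\,\frac2s=\frac{tL^2}6\,6^{4L}\le te^{8L}.\qquad∎$$

### C.3 Proof of Theorem 4(b) (Lower bound)

**Choosing the parameters.** Put $W=\epsilon^2N/4$. For $C\ge4e^8$ we have $W\ge e^8$.

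- If $W\le e^8M$, take $L=1$ and $s=\lfloor\min\{M/4,\,We^{-8}\}\rfloor$.
- Otherwise take $L=\lfloor\min\{M/4,\,\ln(W/M)/8\}\rfloor$ and $s=\lfloor M/(4L)\rfloor$.

In both cases, for an absolute constant $c'>0$,
$$4t\le M,\qquad te^{8L}\le W,\qquad tL\ge c'M\min\{M,\ln(1+4W/M)\}.\tag{5}$$

**Defining the kernel.** Let $\mathcal S=\mathcal S_0\cup\{*\}$ and
$$\Psi(Q)=\mathbb P\big[\mathrm{Bin}(M,Q(\mathcal S_0))\ge4t\big]\;V\big(Q(\cdot\mid\mathcal S_0)\big),$$
with $\Psi(Q)=0$ if $Q(\mathcal S_0)=0$. Let $k(Q,Q')=\langle\Psi(Q),\Psi(Q')\rangle$. Its kernel class is $\{\langle v,\Psi\rangle:\|v\|\le1\}$.

Given a bag of size $M$, let $\hat\Psi$ be $\hat V$ applied to the first $4t$ points in $\mathcal S_0$, and $0$ if there are fewer. This estimator is unbiased and satisfies $\mathbb E\|\hat\Psi\|^2\le W$. In particular, $\Psi$ is polynomial and hence continuous.

**Learning from $N$ bags.** Let $\mu=\mathbb E_P[y\Psi(Q)]$ and $\hat\mu=\frac1N\sum_iy_i\hat\Psi_i$. Choose $\hat v$ in the unit ball maximizing $\langle\hat v,\hat\mu\rangle$. The excess risk is $\|\mu\|-\langle\hat v,\mu\rangle\le2\|\hat\mu-\mu\|$. Its expectation is at most $2\sqrt{W/N}=\epsilon$.

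**Bounding the risk from below.** Put $\alpha=4t/M$, draw $z$ uniformly, and let $P$ be the point mass at $(Q_z',1)$, where $Q_z'=\alpha Q_z+(1-\alpha)\delta_*$. A binomial distribution with integer mean has this mean as a median. So $\Psi(Q'_z)=c_1z/\sqrt d$ with $c_1\ge1/40$.

The data reveal at most $nm\alpha$ coordinates of $z$ in expectation, and the other coordinates remain uniform. For the output $\hat v$ of any proper method, the Cauchy–Schwarz and Jensen inequalities give $\mathbb E\langle\hat v,z\rangle\le\sqrt{nm\alpha}$. The average excess risk is thus at least $c_1(1-\sqrt{nm\alpha/d})$. This is at least $1/80$ whenever $nm\le d/(4\alpha)=MtL/8$. The claim follows from (5). ∎

### C.4 Proof of Theorem 5 (Improper methods)

Constants in this proof may depend on $\delta$ and $\nu$, and $M$ is sufficiently large. Put $j=\lceil(8\nu+8)/\delta\rceil$ and assume $N\ge M^{4j}$. Apply Lemma 14 with
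$$L=\Big\lfloor\min\Big\{\frac M{4j},\frac{\ln N}{32j}\Big\}\Big\rfloor,\qquad s=\Big\lfloor\frac M{4jL}\Big\rfloor .$$
Then $d$ is at least a constant times $M^2\min\{M,\ln N\}$. With $\rho=d^{-\delta/4}$, it suffices to prove the lower bound for $n=\lfloor d^\nu\rfloor$ and $m=\lfloor\rho d\rfloor$.

**Defining the class.** Let $G$ be a $j$-linear form on $\mathbb R^d$ with independent standard Gaussian coefficients, and let $\|G\|$ be its supremum over unit vectors. The sphere has a $1/(2j)$-net with at most $(1+4j)^d$ points, and $\|G\|$ is at most twice the maximum of $|G|$ over this net. A union bound gives $\mathbb P[\|G\|>\Lambda]\le e^{-d}$ for some $\Lambda=C_j\sqrt d$.

Put $f=G(V,\dots,V)/\Lambda$ if $\|G\|\le\Lambda$, and $f=0$ otherwise. Then $|f|\le1$. Inserting $j$ independent copies of $\hat V$ gives an unbiased estimator of $f$ from $4jt\le M$ draws, with second moment at most $(te^{8L})^j\le\sqrt N$. Choosing between $f$ and $-f$ by the sign of the estimated correlation with the label yields $\mathcal E^{\rm p}(N,M)\le2N^{-1/4}$.

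**Constructing the weights.** Put
$$X_z=d^{-j/2}G(z,\dots,z),\qquad\beta=\sqrt{d/32},\qquad w(z)=e^{-\beta^2/2}\sinh(\beta X_z).$$
The $X_z$ are standard Gaussian with covariance $R^j$, where $R=\langle z,z'\rangle/d$. Gaussian integration gives
$$\mathbb E_G|w(z)|\le1,\qquad\mathbb E_G[w(z)X_z]=\beta,\qquad\mathbb E_G[w(z)w(z')]=\sinh(\beta^2R^j),$$
and $\mathbb E_G[w(z)^2X_z^2]\le(1+4\beta^2)e^{\beta^2}$. By Cauchy–Schwarz, the event $\|G\|>\Lambda$ contributes at most $\beta/2$ to $\mathbb E_G[w(z)X_z]$ for large $d$. Therefore
$$\mathbb E_G[w(z)f(Q_z)]\ge\frac{20^{-j}\beta}{2\Lambda}=:3c,$$
where $c>0$ depends only on $j$.

**Bounding the information in a bag.** Let $z$ be uniform and $\zeta=\sup_{g:\mathcal S_0^m\to[-1,1]}\mathbb E_z[w(z)p_g(Q_z)]$. A bag from $Q_z$ reveals only the coordinates in a random set $I$ that is independent of $z$ and has $|I|\le\rho d$. Hence $\zeta\le\mathbb E_I\mathbb E_z\big|\mathbb E[w(z)\mid z_I]\big|$. By Cauchy–Schwarz,
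$$(\mathbb E_G\zeta)^2\le\max_{|I|\le\rho d}\mathbb E\sinh(\beta^2R^j),$$
where $z$ and $z'$ agree on $I$ and are independent elsewhere.

Write $R=|I|/d+\xi$. Then $\sqrt d\,\xi$ is $1$-sub-Gaussian, so $\mathbb Ee^{d\xi^2/4}\le\sqrt2$. If $|\xi|\le\rho$, then $|R|\le2\rho$. Otherwise $|R|^j\le R^2\le4\xi^2$, and
$$\sinh(\beta^2R^j)\le\tfrac12e^{d\xi^2/8}\le\tfrac12e^{-d\rho^2/8}e^{d\xi^2/4}.$$
It follows that
$$(\mathbb E_G\zeta)^2\le\sinh\big(d(2\rho)^j\big)+e^{-d\rho^2/8}=O(d^{-2\nu-1}).$$
So $n\,\mathbb E_G\zeta\le c$ for large $d$.

**Conclusion.** The random variable $\mathbb E_z[w(z)f(Q_z)]-c\,\mathbb E_z|w(z)|-n\zeta$ has positive mean. Fix $G$ for which it is positive. Let $P$ draw $z$ with probability proportional to $|w(z)|$ and output $(Q_z,\operatorname{sgn}w(z))$. Dividing by $\mathbb E_z|w(z)|$ gives $\mathbb E_P[yf(Q)]-n\zeta_m(P)>c$. Lemma 10 with $u=f$ finishes the proof. ∎

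## D Kernels and Other Losses

### D.1 Proof of Theorem 6 (Learnable kernels)

Put $m_0=256M^2D$ and $\eta=\frac52\mathcal E(N,M)+\frac1N$. Let $J$ be the scheme of Lemma 9 with $r_0=m_0$. Since $\mathcal F^\circ$ is the unit ball of $H_k$, (4) gives, for all $Q$,
$$\|\Phi(Q)-J\Phi(Q)\|_k\le\eta,\qquad\|\mathbb E\Phi(\hat Q_m)-\Phi(Q)\|_k\le\eta+\frac{m_0}{2m}.$$
Moreover, $J\Phi(Q)=\int\Gamma\,dQ^{\otimes m_0}$ for some $\Gamma:\mathcal S^{m_0}\to H_k$ with $\|\Gamma\|_k\le3/2$. Thus $J\Phi(\hat Q_m)=\mathbb E_I\Gamma(S_I)$, where $S\sim Q^{\otimes m}$ and $I$ is uniform on $[m]^{m_0}$.

We bound its variance by the variance-drop argument of Madiman and Barron (2007). For fixed $I$, let $\Gamma(S_I)=\sum_{T\subseteq[m]}\Gamma_{I,T}$ be the orthogonal Hoeffding decomposition. The term $\Gamma_{I,T}$ vanishes unless every element of $T$ occurs in $I$. For $T\ne\emptyset$ this has probability at most $m_0/m$. By Cauchy–Schwarz,
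$$\operatorname{Var}J\Phi(\hat Q_m)=\sum_{T\ne\emptyset}\mathbb E\|\mathbb E_I\Gamma_{I,T}\|_k^2\le\frac{m_0}m\,\mathbb E_I\sum_{T}\mathbb E\|\Gamma_{I,T}\|_k^2\le\frac{9m_0}{4m}.$$
So $\Phi(\hat Q_m)$ has standard deviation at most $\eta+\frac32\sqrt{m_0/m}$. Adding the bias gives $\omega_m\le2\eta+2\sqrt{m_0/m}$, which is (2). In particular, learnability implies $\omega_m\to0$. The converse follows from $b(B_m)\le\omega_m$ and Lemma 12.

For (3), let $\tilde P$ be the law of $(\hat Q_m,y)$. The hinge loss is convex and $1$-Lipschitz as a function of $f\in H_k$. The stability bound for regularized ERM (Shalev-Shwartz and Ben-David 2014, Corollary 13.8) then states that, for every $f\in H_k$,
$$\mathbb E\,\mathcal R_{\tilde P}(f_\lambda)\le\mathcal R_{\tilde P}(f)+\lambda\|f\|_k^2+\frac2{\lambda n}.$$
Also $|\mathcal R_{\tilde P}(f)-\mathcal R_P(f)|\le\omega_m\|f\|_k$. Comparison with $f=0$ shows that $\|f_\lambda\|_k\le\lambda^{-1/2}$, and that the infimum in (3) may be restricted to the same ball. This proves (3). ∎

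### D.2 Proof of Proposition 3 (Other losses)

After rescaling, $\ell$ is $1$-Lipschitz in its second argument.

Assume (b). For $f\in\mathcal F$, the kernel class of $(Q,Q')\mapsto f(Q)f(Q')$ is contained in $\mathcal F$, so its minimax excess risk is at most that of $\mathcal F$. By Theorem 2 and (2),
$$\sup_{f\in\mathcal F}\sup_Q\mathbb E|f(\hat Q_m)-f(Q)|\to0 .$$
Hence replacing $Q$ by $\hat Q_m$ changes $\ell$-risks by a uniformly vanishing amount. By the contraction inequality, one-stage ERM has expected excess $\ell$-risk at most $2\mathfrak R_n$. So plug-in ERM learns $\mathcal F$.

Conversely, assume learnability with respect to $\ell$. Put $\kappa=-\varphi'(0)$ and fix $\eta>0$. Choose $t\in(0,1]$ such that
$$\varphi(tx)\le\varphi(0)-\kappa t(x-\eta)\qquad(|x|\le1).$$
Take a method whose worst-case excess risk is at most $\kappa t\eta$ for some $(N,M)$.

Let $J$ be the scheme of Lemma 9 with $D=M$, and let $P$ be as in the proof of Lemma 11. Since $\Delta_M(J)=0$, the meta-distributions $P$ and $P^-$ generate the same law of the data. By convexity, the two risks of any hypothesis sum to at least $2\varphi(0)$. For $f\in\mathcal F$, the risks of $tf$ under $P$ and of $-tf$ under $P^-$ are both at most $\varphi(0)-\kappa t(c(f)-\eta)$. Hence $c(f)\le2\eta$. This gives $\|f-Jf\|_\infty\le5\eta$ for all $f\in\mathcal F$, and so $e_{r_0}\le5\eta$.

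In the random-label problem of Lemma 10, the method has expected risk at least $\varphi(0)-N/n$. Comparing with the hypotheses $tf$ gives $\kappa t(\mathfrak R_n-\eta)-N/n\le\kappa t\eta$. So $\limsup_n\mathfrak R_n\le2\eta$. Since $\eta$ was arbitrary, (b) follows. ∎
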